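# Global equivalences of distances between clusterings—a structure theorem for additive metrics

Claude

*Autonomous unpublished manuscript*

**Abstract** The usual distances between clusterings, suitably normalized, add up over disjoint data sets. We prove that every metric with this property is equivalent to a sum over the data points, in which the term of a point depends only on the sizes of its two clusters and of their intersection. The constants of equivalence are absolute: they do not depend on the metric, on the number of clusters, or on their sizes. No concavity, monotonicity or continuity is assumed. As a consequence, an inequality between two such metrics holds for all clusterings, up to an absolute factor, once it holds for clusterings with equal sized clusters.

The theorem leads to a complete classification, up to equivalence, of the additive metrics that scale linearly with the number of points. The concave ones are exactly the sums of a concave function of the pointwise Variation of Information. It also characterizes the $\chi^2$, Misclassification Error and Hamming (Rand) distances. Up to equivalence, each is the smallest additive metric of its scaling degree, and the only one with its cost for moving a single point.

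**Keywords** Clustering · Comparing partitions · Equivalent metrics · Misclassification error · Rand index · Variation of information

## 1 Introduction and motivation

### 1.1 Why classify distances?

A statement about the accuracy or stability of a clustering algorithm refers to a distance between clusterings, and the choice of distance can change the conclusion (Gösgens et al. 2021). One would like to know how much freedom this choice really offers.

Meilă (2012) began a quantitative answer. She proved that the Misclassification Error $d_{ME}$, the Hamming distance $d_H$ and the $\chi^2$ distance $d^2_{\chi^2}$ are locally equivalent, with constants that depend on the cluster sizes. She asked about global equivalences, and set the goal of making evaluation independent of the distance. Comparing known distances two at a time cannot reach that goal, because it says nothing about the next distance to be proposed. Here we describe a whole class of distances at once.

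### 1.2 The additive distances

Our only assumption, beyond the metric axioms and indifference to the names of the points, is that disagreements on unrelated data sets add up. This holds for $n\,d_{ME}$, for $n^2d_H$, and for $n$ times the Variation of Information, where $n$ is the number of points. It holds for the least number of merges and splits that turn one clustering into the other, and for the nuclear norm of the difference of the co-membership matrices. The adjusted Rand index and the normalized mutual information (with the arithmetic mean) are each one minus the ratio of an additive distance to a function of the marginals.

Additivity has been studied before. Meilă (2005) characterized the Variation of Information and the Hamming distance by axioms that include exact alignment with the lattice of partitions, which $d_{ME}$ fails. Xiang et al. (2012) observed that most criteria decompose over the connected components of the contingency table, and proposed criteria that decompose further over its cells. Sums over points are also the basis of the BCubed scores (Bagga and Baldwin 1998) and of the pointwise metrics of van Staden (2024). In these works the pointwise form is a design choice. We show that, up to a constant factor, the triangle inequality forces it.

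### 1.3 Equivalence, and a summary of the results

We write $f\lesssim g$ if $f\le Cg$ for an absolute constant $C$, and $f\asymp g$ if also $g\lesssim f$. Given clusterings $X,Y$, let $a_i,b_i$ be the sizes of the two clusters containing point $i$, and $c_i$ the size of their intersection. The main result, Theorem 10, states that every additive distance $d$ satisfies

$$d(X,Y)\asymp\sum_i f_d(a_i,b_i,c_i)\qquad\text{for all }X,Y,$$

where $f_d$ is determined by the values of $d$ on three simple kinds of pairs. The right side is written $H+\Psi$ below. The other symbols in the table are defined in the respective sections.

| Section | Relation | Scope | Proof approach |
|---|---|---|---|
| 3 (Theorem 5) | $d\lesssim H$ | pairs with $a_i=b_i$ | sorting |
| 4 (Theorem 7) | $H\lesssim d$ | all pairs | shuffling copies |
| 5 (Theorem 10) | $d\asymp H+\Psi$ | all pairs | aligning cells |
| 6 (Theorem 15) | $d^2_{\chi^2},d_{ME},d_H$ are minimal | degrees 0, 1, 2 | Theorem 10 |
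| 7 (Theorem 16) | $d\asymp\sum_i[\varphi(v_i)+\ell(a_i/b_i)]$, and conversely | degree 1 | Theorem 10, concavity |

## 2 Definitions and representation

A *clustering* is a partition of a finite set. It is *balanced* if its clusters all have the same size. A *cell* of a pair $(X,Y)$ is a non-empty intersection of a cluster $A\in X$ with a cluster $B\in Y$. In sums over cells, $a=|A|$, $b=|B|$ and $c=|A\cap B|$. The cells form the clustering $X\wedge Y$. We write $\sqcup$ for the union of clusterings of disjoint sets, and $NX$ for $N$ disjoint copies of $X$.

**Definition 1** An *additive distance* assigns a number $d(X,Y)\ge0$ to every two clusterings of a common finite set, so that:

1. $d$ is unchanged when the points are renamed;
2. $d(X,X)=0$, and $d$ is symmetric and satisfies the triangle inequality;
3. $d(X\sqcup X',Y\sqcup Y')=d(X,Y)+d(X',Y')$.

Thus $d$ is a function of the contingency table. We allow $d(X,Y)=0$ for $X\ne Y$, and we call $d(X,Y)$ the *cost* of passing from $X$ to $Y$. From now on $d$ is a fixed additive distance.

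**Definition 2** The elementary costs of $d$ are the following.

1. In a *swap*, two clusters of size $a$ exchange $e\le a$ points. Its cost is $w_a(e)$. For every integer $e\ge0$, let $s_a(e)=\max_{e'\le\min(e,a)}w_a(e')$.
2. For $a\ge2$, let $P_a$ be the power of two in $(a/4,a/2]$. Let $c\le P_a$ be a power of two and $r=P_a/c$. In a *grid*, each of $r$ clusters of size $a$ sends $c$ points to each of the others. Its cost is $r\,\Gamma_a(c)$.
3. $\psi(a,b)$ is the infimum of the cost per point over all balanced pairs with cluster sizes $a$ and $b$.

Let $\lfloor c\rfloor_2$ be the largest power of two not exceeding $c$. Put $\sigma_a=s_a(a)$, $u_a=\sigma_a/P_a$, and

$$G_a(c)=u_a+\frac1{P_a}\max\{\Gamma_a(c'):\ \lfloor c\rfloor_2\le c'\le P_a\}.\tag{2.1}$$

Here $c'$ runs over powers of two, an empty maximum is 0, and $G_1=0$.

**Definition 3** Let $h_a(c)=c\,G_a(c)$ if $c\le a/2$, and $h_a(c)=s_a(a-c)$ if $a/2<c\le a$. Define

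$$H(X,Y)=\sum_{\text{cells}}[h_a(c)+h_b(c)],\qquad \Psi(X,Y)=\sum_{\text{cells}}c\,\psi(a,b).$$

The sum $H$ charges for breaking clusters, and $\Psi$ for changing their sizes. When $a\ge2$ is fixed, we drop it from the notation.

**Lemma 4**

1. *$s$ is nondecreasing and subadditive, and $s(e)\le2w(e)$ for $e\le a/2$.*
2. *$G$ is nonincreasing, $G(c)=u$ for $c\ge P$, and $G(c)\le G(2c)+u$. Moreover, $xG(x)\le2yG(y)$ for $x\le y$.*
3. *$ue\le eG(e)\le9s(e)$ for $1\le e\le a$.*
4. *$h(c)\le cG(c)$, and $h(\sum_jc_j)\le\sum_jh(c_j)$ whenever $\sum_jc_j\le a$.*

*Proof* (1) A swap can be made in two installments, which gives subadditivity. Let $e'\le e\le a/2$, and swap $S\subset A$ with $T\subset B$, both of size $e$. Then swap $S$ with a set made of $e-e'$ points of $T$ and $e'$ points of $A\setminus S$. The result is a swap of $e'$ points, so $w(e')\le2w(e)$.

(2) The first two claims follow from (2.1) and $\Gamma(P)=0$. Divide the $2r$ clusters of a grid with parameter $c\le P/2$ into two halves, and pair them across the halves. Let partners swap the $P/2$ points destined for the opposite half. What remains is two grids with parameter $2c$. Hence $\Gamma(c)\le\Gamma(2c)+\sigma/2$, which proves the third claim. Iterating,

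$$G(x)\le(j+1)G(y)\qquad\text{if }\lfloor x\rfloor_2=2^{-j}\lfloor y\rfloor_2,\ j\ge0.\tag{2.2}$$

The last claim follows because $x\le2^{1-j}y$.

(3) Subadditivity gives $\sigma\le\lceil a/e\rceil s(e)\le8Ps(e)/e$. A grid with parameter $c'$ can be made by $\binom r2$ swaps of $c'$ points. For $c'>e/2$ we have $s(c')\le(2c'/e)s(e)$, so $\Gamma(c')\le Ps(e)/e$. Insert both bounds in (2.1).

(4) If $c>a/2$, then $h(c)\le\sigma=uP\le cG(c)$. For the second claim, if some $c_j>a/2$, use that $s$ is nondecreasing. Otherwise use the first claim and that $G$ is nonincreasing. □

## 3 Small $H$ implies small $d$ when sizes are preserved

**Theorem 5** *If $a_i=b_i$ for every point $i$, then $d(X,Y)\lesssim H(X,Y)$.*

**Proof outline** We take many copies of the pair and bring both clusterings to a common form, in which copies of the same piece of a cell are stored together. The procedure is modeled on permuting records in paged memory (Floyd 1972; Aggarwal and Vitter 1988), with $d$ setting the price of each operation.

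By additivity we may assume that all clusters have one size $a$, and the case $a=1$ is trivial. If $\sigma=0$, then $h=0$ by Lemma 4, and $d$ vanishes on such pairs because swaps connect them. So assume $\sigma>0$.

**Containers** The following framework is used here and in Sect. 4. We may add clusters of new, *blank* points. The original points are *real*, and all clusters are called *containers*. If a sequence of operations leads from $X\sqcup Z$ to $Y\sqcup Z'$, where $Z,Z'$ cluster the blanks, then

$$d(X,Y)\le d(X\sqcup Z,Y\sqcup Z')\le\text{total cost of the operations}.\tag{3.1}$$

Only the grouping of the real points needs to be recorded. Indeed, two states with the same grouping differ by a permutation of the blanks, so they admit the same operations at the same costs. By symmetry, operations can be run backwards. A *transfer* moves $e$ real points from one container to another that has room for them. It is a swap with blanks, and we charge $s(e)$ for it.

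A *block* is a set whose size is a power of two, at most $P$. A block of size $c$ has *class* $k\ge0$ if $2^ku\le G(c)<2^{k+1}u$. We use the following *packing fact*. If $Q$ is a power of two, and blocks of size at most $Q$ have total size at least $Q$, then some of them have total size exactly $Q$. To see this, add them in decreasing order of size.

**Lemma 6** *Let disjoint blocks be marked inside the clusters $A$ of a clustering $X$ with cluster size $a$. Let $e_A$ be their total size in $A$, and $m_k$ the total size of the blocks of class $k$. In $NX$, transfers can move all marked blocks, unbroken, into fresh containers called bins, so that:*

1. *each bin holds blocks of one class, of total size less than $2P$;*
2. *all but at most one bin of each class hold at least $P$ real points.*

*The total charge is at most*

$$N\Big(4\sum_As(e_A)+3u\sum_k(k+1)m_k\Big)+O(1),\tag{3.2}$$

*where $O(1)$ does not depend on $N$.*

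*Proof* A *packet* is a family of blocks of total size at most $P$. To *pour* packets into a pile of fresh containers, transfer them to one container until its load reaches $P$, then start the next. Loads stay below $2P\le a$, and a pile that receives $m$ points has at most $m/P+1$ containers.

Since $a<4P$, the packing fact divides the marked blocks of a cluster into at most four packets. Pour all of these into pile 0, at a charge of at most $4N\sum_As(e_A)$.

Suppose pile $k$ holds exactly the blocks of classes $\ge k$. Each of its containers divides into at most three packets, each having only class $k$ or only classes $>k$. Pour the former into the bins of class $k$ and the latter into pile $k+1$. This costs at most $3\sigma(N\sum_{j\ge k}m_j/P+1)$. Summing up to the largest class gives (3.2). □

*Proof of Theorem 5* Call a cell *small* if $c\le a/2$, and *large* otherwise. Cut each small cell into blocks by the binary expansion of its size. Then cut each block of class $k$ into blocks of size $z_k$, the least block size of that class. Mark all these blocks. By (2.2) and $\sum_j(j+1)2^{-j}=4$,

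$$W:=u\sum_k2^km_k\le4\sum_{\text{small cells}}cG(c)\lesssim H.$$

Also $s(e_A)\le\sum_{\text{cells in }A}h(c)$. If $A$ has a large cell, then $s(e_A)$ is the term of that cell. If not, then $s(e_A)=uP\le\sum cG(c)$.

Apply Lemma 6 to $NX$. With one more transfer per bin, reduce all loads to at most $P$. There are now at most $2(Nm_k/P+1)$ bins of class $k$, and the cost so far is $\lesssim NH+O(1)$.

Do all this in $P$ identical copies of the system. Divide the $P$ copies of each bin of class $k$ into consecutive groups of $r=P/z_k$. On each group apply a grid that sends the $j$th block of every member to the $j$th member, using blanks for missing blocks. The cost per bin is $\Gamma(z_k)\le2^{k+1}\sigma$, which totals at most $4PNW+O(1)$.

Now every copy of a large cell is alone in its container. Every other container with real points holds a group of consecutive copies of one block. This description depends only on the cells, so starting from $Y$ leads to the same grouping. Run the sequence for $X$, then the sequence for $Y$ backwards. By (3.1), $PN\,d(X,Y)\lesssim PNH+O(1)$. Let $N\to\infty$. □

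## 4 Small $d$ implies small $H$

This is the converse bound, and it needs no condition on the sizes.

**Theorem 7** *For all clusterings $X,Y$, we have $H(X,Y)\lesssim d(X,Y)$.*

**Geometric ideas** Additivity says nothing directly about a connected table. But a symmetry of $NY$ moves $NX$ by at most $2N\,d(X,Y)$, and it can be chosen so that the new pair splits into one piece for each cluster of $X$. This is the commutator estimate familiar from conjugation-invariant norms (Burago et al. 2008). We then use each piece to carry out grids, which shows that it costs at least as much as they do, up to the price of sorting.

Let $A\in X$ be divided into its cells. A *shuffle* of $N$ copies of $A$ chooses, for each cell, a permutation of its $N$ copies among the $N$ clusters. Let $M(A)$ be the supremum, over all $N$ and all shuffles, of the cost divided by $N$.

**Lemma 8** $\sum_{A\in X}M(A)\le4\,d(X,Y)$.

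*Proof* For each $B\in Y$ draw an independent uniform permutation $\pi_B$ of $\{1,\dots,N\}$. Put $\tau(i,t)=(i,\pi_B(t))$ for $i\in B$. Since $\tau$ preserves $NY$,

$$d(NX,\tau NX)\le d(NX,NY)+d(\tau NY,\tau NX)=2N\,d(X,Y).$$

The pair on the left is a disjoint union, over $A\in X$, of uniformly random shuffles. Their mean costs $\mu_N(A)$ therefore sum to at most $2N\,d(X,Y)$.

The shuffles of $N$ copies of $A$ form a group, on which the cost is subadditive. Any shuffle $\theta$ equals $(\theta\rho^{-1})\rho$, and both factors are uniform if $\rho$ is. So $\theta$ costs at most $2\mu_N(A)$. Finally, shuffles chosen for the different clusters $A$ can be repeated until they have a common $N$, without changing their costs per copy. □

**Lemma 9** $\sum_{\text{cells in }A}h_a(c)\lesssim M(A)$.

*Proof* We may assume $a\ge2$ and $\sigma>0$. Write $M=M(A)$, and let $e$ be the total size of the small cells, those with $c\le a/2$.

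*Swaps.* Swapping a union of cells between two copies of $A$ is a shuffle, so it costs at most $2M$. If there is a large cell, then $e<a/2$ and $s(e)\le4M$ by Lemma 4. Otherwise some union of cells has size in $[a/3,2a/3]$. It or its complement has size $e'\in[a/3,a/2]$, and $s(e)\le3s(e')\le12M$. In both cases

$$s(e)\lesssim M,\qquad ue\lesssim M.\tag{4.1}$$

This bounds the term of the large cell, if there is one.

*A sorting plan.* In each small cell mark one block of size $\lfloor c\rfloor_2$, and put $W=u\sum_k2^km_k$. The small cells contribute at most $4W$, so it remains to prove $W\lesssim M$.

For each class $k$ that occurs, let $y_k$ attain the maximum in (2.1) at the largest block size of that class. Then $y_k$ is at least as large as every block of class $k$, and

$$\Gamma(y_k)\ge(2^k-1)\sigma.$$

Take the transfers that Lemma 6 prescribes for $N$ copies of $A$, and call these copies *sources*. At least $Nm_k/(2P)-1$ bins of class $k$ receive a load of $P$ or more. In each such bin, use the packing fact to select $P/y_k$ disjoint groups of blocks, each of total size $y_k$. Number the groups $j=0,\dots,P/y_k-1$.

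*Carrying out grids.* We reuse this plan with a different set of real points. Initially the bins just chosen consist entirely of real points, among them the selected blocks, and all other containers are blank. Take $P$ copies of this system, indexed by $t\in\mathbb Z_P$, and perform three steps.

1. In each copy run the transfers backwards, moving only the selected blocks. The blocks that arrive in a source belong to distinct cells of $A$. Complete them with blanks to a copy of the cell structure of $A$.
2. For each cell holding a selected block of class $k$ and group $j$, move that cell from copy $t$ to the same source in copy $t+jy_k$. Leave the other cells in place. This is a shuffle of $NP$ copies of $A$.
3. In each copy run the transfers forwards, again moving only the selected blocks.

There is always enough room. Sources and piles hold no more than in the plan, and each bin takes back as many points as it gave. The charges are also no larger than in the plan.

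The net effect is that group $j$ of a bin moves from copy $t$ to copy $t+jy_k$. On each coset of the subgroup generated by $y_k$, this is a grid with parameter $y_k$. By additivity, (3.1) and (3.2),

$$P\sum_k\Big(\frac{Nm_k}{2P}-1\Big)(2^k-1)\sigma\le PN\Big(M+8s(e)+6u\sum_k(k+1)m_k\Big)+O(1),$$

with sums over the classes that occur. Divide by $PN$ and let $N\to\infty$. Since $\sum_km_k\le e$ and $6(k+1)\le2^{k-2}+28$,

$$\tfrac12(W-ue)\le M+8s(e)+\tfrac14W+28ue.$$

By (4.1), $W\lesssim M$. □

*Proof of Theorem 7* Sum Lemma 9 over $A\in X$ and apply Lemma 8. Then exchange the roles of $X$ and $Y$. □

## 5 The relation between $d$ and its cell sum

We can now state the main result.

**Theorem 10** *There is an absolute constant $C$ such that, for every additive distance $d$ and all clusterings $X,Y$,*

$$C^{-1}d(X,Y)\le\sum_{\text{cells}}\big[h_a(c)+h_b(c)+c\,\psi(a,b)\big]\le C\,d(X,Y).$$

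Dividing the term of a cell among its $c$ points gives the function $f_d$ of Sect. 1.3.

**Corollary 11** *Let $d,d'$ be additive distances. If $d\le d'$ on all pairs of balanced clusterings, then $d\lesssim d'$ on all pairs.*

Indeed, $h$ and $\psi$ are nondecreasing functions of the costs of balanced pairs. The corollary plays a role like that of the theorem of Harremoës and Vajda (2011), which reduces linear inequalities between $f$-divergences to two-point spaces.

Before the proof, we show that neither the constant nor additivity can be removed.

*Example 12* View a table of zeros and ones as a bipartite graph whose edges are the points. Take two paths of four edges, one with both ends in $X$ and the other with both ends in $Y$. Compare them with two paths of three and five edges. The triples $(a_i,b_i,c_i)$ form the same multiset in both cases, but $n\,d_{ME}$ equals 4 and 3 respectively.

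*Example 13* Join two balanced clusterings with cluster size $a$ by an edge if their table is block diagonal, with $a\times a$ blocks of ones. Take the path metric truncated at $a$, and give all other distinct pairs distance $n$. This satisfies parts 1 and 2 of Definition 1.

Let $X$ have $K$ clusters of size $a\ge2$, where $a$ divides $K$. It has at most $K^Ka^{aK}$ neighbors. Divide its clusters into $a$ groups of $K$ points each. There are $(K!)^{a-1}$ clusterings $Y$ whose clusters take one point from each group. For large $K$, counting shows that one of them is at distance at least $a-1$ from $X$. Yet every triple of $(X,Y)$ is $(a,a,1)$, just as for a neighbor of $X$. So no function of the triples is equivalent to this metric.

**Proof outline** We compare $(NX,NY)$ with a disjoint union $(U,V)$ of balanced pairs, in which each point keeps its two cluster sizes. Theorem 5 bounds $d(NX,U)$ and $d(V,NY)$, provided that the cells of the two pairs are well aligned. For a list $\lambda$ of sizes, write $h_t(\lambda)=\sum_{c\in\lambda}h_t(c)$.

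**Lemma 14** *Let $\lambda,\mu$ be lists of positive integers, all at most $a$, with equal sums. There are two partitions of one set, with part sizes $\lambda$ and $\mu$, whose list $\nu$ of cell sizes satisfies $h_t(\nu)\lesssim h_t(\lambda)+h_t(\mu)$ for every $t\ge a$.*

*Proof* Pair entries greater than $a/2$ from the two lists, until one list has no such entry left. For a pair with sizes $c\le c'$, place the smaller part inside the larger, which leaves a remainder of size $c'-c$. The non-zero remainders and the unpaired entries form two lists $\lambda',\mu'$ with equal sums. Lay out each list as consecutive intervals of the remaining points.

The case $t=1$ is trivial, so let $t\ge2$. A cell that comes from a pair contributes $h_t(c)$, which is a term of the right side. Every other cell ends at the right endpoint of an interval containing it, and no interval serves two cells. By Lemma 4, these cells contribute at most twice the sum of $yG_t(y)$ over the entries $y$ of $\lambda'$ and $\mu'$. There are three kinds of entries.

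- A remainder $y=c'-c$ satisfies $y\le c$ and $y\le t-c$. If $c\le t/2$, then $yG_t(y)\le2h_t(c)$. Otherwise $yG_t(y)\le9s_t(y)\le9h_t(c)$.
- An unpaired $y\le t/2$ has $yG_t(y)=h_t(y)$.
- Unpaired entries $y>t/2$ occur in only one list, say $\lambda'$, and have $G_t(y)=u_t$. They contribute at most $u_t\sum_{z\in\mu'}z\le\sum_{z\in\mu'}zG_t(z)$, which the first two cases bound. □

*Proof of Theorem 10* By Theorem 7, it remains to show that $\Psi\lesssim d$ and $d\lesssim H+\Psi$. For a cell $E$ of $(X,Y)$, let $NE$ be the union of its $N$ copies.

*Lower bound.* Let $N$ be divisible by all cluster sizes. Apply Lemma 14 on $NE$ to the lists $(c,\dots,c)$ and $(a,\dots,a)$, taking the copies of $E$ as the first partition. Call the second partition $U_E$, and put $U=\bigsqcup_EU_E$. Since $h_a(a)=0$, Theorem 5 gives $d(NX,U)\lesssim NH(X,Y)$. Construct $V$ from $Y$ in the same way. Each $(U_E,V_E)$ is balanced with sizes $a,b$, so

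$$N\Psi(X,Y)\le d(U,V)\lesssim N\,d(X,Y)+NH(X,Y)\lesssim N\,d(X,Y).$$

*Upper bound.* Fix $\varepsilon>0$. For each cell $E$ choose a balanced pair $(U_E,V_E)$ with sizes $a,b$ and cost per point at most $\psi(a,b)+\varepsilon$. By repeating these pairs we may assume that they have $Nc$ points, for a common $N$. Place $(U_E,V_E)$ on $NE$ by Lemma 14, applied to its cell sizes and to $(c,\dots,c)$. All these entries are at most $\min(a,b)$, so the bound of the lemma holds for both $t=a$ and $t=b$.

Let $U,V$ be the disjoint unions. The cells of $(NX,U)$ and of $(V,NY)$ are unions of the cells given by Lemma 14. By Lemma 4(4) and Theorem 5, both pairs cost $\lesssim NH(X,Y)+H(U,V)$. Theorem 7 gives $H(U,V)\lesssim d(U,V)$. Hence

$$N\,d(X,Y)\lesssim NH(X,Y)+d(U,V)\le N\big(H(X,Y)+\Psi(X,Y)+\varepsilon n\big).$$

Let $\varepsilon\to0$. □

## 6 Small $d$ implies small $d^2_{\chi^2}$, $d_{ME}$ or $d_H$

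We say that $d$ has *degree* $\alpha\in\mathbb R$ if replacing every point by $t$ points multiplies $d$ by $t^\alpha$. In this section the implied constants may depend on $\alpha$. Define

$$D_\alpha(X,Y)=\sum_i\delta_i\,(a_i^{\alpha-1}+b_i^{\alpha-1}),\qquad\delta_i=1-\frac{2c_i}{a_i+b_i}.$$

Let $K,K'$ be the numbers of clusters. Direct summation gives, in the notation of Meilă (2012),

$$D_0=K+K'-2\sum_{\text{cells}}\frac{c^2}{ab}=2d^2_{\chi^2},\qquad D_2=\sum_i(a_i+b_i-2c_i)=2n^2d_H.$$

A *single move* is a pair of clusterings, with at most two clusters each, that differ by moving one point. The move may create or remove a singleton.

**Theorem 15** *Let $d$ be an additive distance of degree $\alpha$, and let $\kappa=d(\{12|34\},\{13|24\})$.*

1. *$d\gtrsim\kappa D_\alpha$ on all pairs.*
2. *If $d\le LD_\alpha$ on single moves, then $d\lesssim LD_\alpha$ on all pairs.*
3. *$D_\alpha$ is itself equivalent to an additive distance of degree $\alpha$.*

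Recall that $n\,d_{ME}$ is $n$ minus the weight of a maximum matching in the table. It has degree 1 and $\kappa=2$, and a single move costs 1, so $n\,d_{ME}\asymp D_1$. The three distances of Meilă (2012) are therefore the smallest of degrees 0, 1 and 2. Any additive metric of one of these degrees that is bounded by a multiple of the corresponding distance on single moves is globally equivalent to it.

*Proof* Doubling every point, we may assume that the clusters of $X,Y$ have even sizes. For a cell with $a\le b$ we have $\delta\le1-c/b\le2\delta$. The case $a\ge b$ is symmetric.

(1) For $1\le e\le a/2$, Lemma 4 gives

$$\kappa a^\alpha=w_{2a}(a)\le\frac ae\,s_{2a}(2e)\le\frac{2a}e\,w_{2a}(2e)=\frac{2^{\alpha+1}a}e\,w_a(e).$$

Hence $u_a\gtrsim\kappa a^{\alpha-1}$ and

$$h_a(c)\gtrsim\kappa\,c\,(1-c/a)\,a^{\alpha-1}.\tag{6.1}$$

For $a\le b$, the term $h_b(c)$ thus dominates $\kappa c\delta b^{\alpha-1}$. It also dominates $\kappa c\delta a^{\alpha-1}$ if $b\le2a$. By Theorem 10, it suffices to prove $\psi(a,b)\gtrsim\kappa a^{\alpha-1}$ for $a\ge2$ and $b>2a$.

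Let $(U,V)$ be balanced with these sizes, and let $\tau$ permute each cluster of $V$ uniformly and independently. Then $d(U,\tau U)\le2d(U,V)$. Two distinct points share a cluster of $\tau U$ with probability at most $(a-1)/(b-1)\le1/2$. So in the pair $(U,\tau U)$, the expectation of $1-c_i/a$ is at least $1/4$. Theorem 7 and (6.1) give the claim.

(2) A move out of a cluster of size $a$, into a cluster that then has size $b$, costs $\lesssim L(a^{\alpha-1}+b^{\alpha-1})$. Making a swap by alternating moves gives $s_a(e)\lesssim Lea^{\alpha-1}$. By Lemma 4(3),

$$h_a(c)\lesssim L\,c\,(1-c/a)\,a^{\alpha-1}.$$

By Theorem 10, it suffices to prove $\psi(a,b)\lesssim L(1-a/b)(a^{\alpha-1}+b^{\alpha-1})$ for even $a<b$. Start from $Nb$ clusters of size $a$. Call $Na$ of them receivers, and fill these to size $b$ from the others, the donors. The donors hold a fraction $1-a/b$ of the points.

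If $\alpha\ge1$, each move costs $\lesssim Lb^{\alpha-1}$, which is enough. If $\alpha<1$, let two donors give $a/2$ points each and then merge into one donor, and repeat. Each move costs $\lesssim La^{\alpha-1}$. Each merge costs $(a/2)^\alpha d(\{1|2\},\{12\})\lesssim La^\alpha$. The cost of emptying the last donor is negligible as $N\to\infty$.

(3) Represent $X$ by the matrix whose $(i,j)$ entry is $a_i^{\alpha-2}$ if $i,j$ share a cluster, and 0 otherwise. The entrywise $l_1$ distance between these matrices is additive of degree $\alpha$. A point with triple $(a,b,c)$, $a\le b$, contributes

$$\rho=(a-c)a^{\alpha-2}+(b-c)b^{\alpha-2}+c\,|a^{\alpha-2}-b^{\alpha-2}|.$$

If $b\le2a$, then $\rho\asymp(a+b-2c)a^{\alpha-2}$, as required. If $b>2a$, then $\delta\ge1/3$ and

$$\max\{b^{\alpha-1}/2,\ |a^{\alpha-1}-b^{\alpha-1}|\}\le\rho\le a^{\alpha-1}+b^{\alpha-1}.$$

So again $\rho\asymp\delta(a^{\alpha-1}+b^{\alpha-1})$. □

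## 7 The distances of degree one

Degree one means that $d/n$ depends only on the joint distribution $p_{XY}$. We call $d$ *concave* if $d/n$ is concave in $p_{XY}$, or equivalently if $d$ is superadditive under entrywise addition of tables. Put

$$v_i=\log\frac{a_ib_i}{c_i^2}.$$

The mean of $v_i$ is the Variation of Information (Meilă 2007).

Let $\Phi$ be the set of concave nondecreasing functions on $[0,\infty)$ that vanish at 0, with a jump at 0 allowed. A *length* is a function $\ell\ge0$ on the positive rationals with $\ell(1)=0$, $\ell(1/x)=\ell(x)$ and $\ell(xy)\le\ell(x)+\ell(y)$.

**Theorem 16** *Up to equivalence with absolute constants:*

1. *the additive distances of degree one are exactly the sums $\sum_i[\varphi(v_i)+\ell(a_i/b_i)]$, where $\varphi\in\Phi$ and $\ell$ is a length;*
2. *the concave ones are exactly the sums $\sum_i\varphi(v_i)$, where $\varphi\in\Phi$.*

The Variation of Information has $\varphi(t)=t$. The Misclassification Error has $\varphi(t)=\min(t,1)$, since $\delta_i\asymp\min(v_i,1)$. Every $\varphi\in\Phi$ has the standard representation

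$$\varphi(t)=\beta_0\mathbf 1_{t>0}+\beta_1t+\int_{(0,\infty)}\min(t,T)\,d\mu(T),\tag{7.1}$$

with $\beta_0,\beta_1\ge0$ and $\mu$ a non-negative measure. Thus a single curve, $\Lambda_{XY}(T)=\sum_i\min(v_i,T)$, summarizes all concave distances of degree one.

**Corollary 17** *Let $L>0$. We have $d(X,Y)\lesssim L\,d(X,Y')$ for every concave additive distance of degree one if and only if $\Lambda_{XY}(T)\lesssim L\,\Lambda_{XY'}(T)$ for every $T>0$.*

The corollary follows from Theorem 16(2) and (7.1). To prove the theorem, we first construct distances for the functions $\min(t,T)$.

**Lemma 18** *For each $T>0$ there is a concave additive distance $R_T$ of degree one with $R_T(X,Y)\asymp\Lambda_{XY}(T)$.*

*Proof* Here let $e_A$ be $|A|$ minus the size of the largest cell in $A$. Put $R_T(X,Y)=Q(X,Y)+Q(Y,X)$, where

$$Q(X,Y)=\begin{cases}T\sum_i\big(1-(c_i/a_i)^{1/T}\big),&T\ge1,\\ \sum_{A\in X}\min(T|A|,e_A),&T<1.\end{cases}$$

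The first case is a conditional form of the entropy of Havrda and Charvát (1967). In both cases $Q$ is a sum of concave, positively homogeneous functions of the rows of the table. The triangle inequality follows from

$$Q(X,Z)\le Q(X,Y\wedge Z)\le Q(X,Y)+Q(X\wedge Y,Z)\le Q(X,Y)+Q(Y,Z).$$

The first step holds because cells shrink, and the last by superadditivity of the row function. For $T\ge1$, the middle step is $1-xy\le(1-x)+(1-y)$ on $[0,1]^2$. For $T<1$, let $E$ be the largest $Y$-cell of $A$, and let $e'$ be $|E|$ minus the size of its largest $Z$-cell. The middle step then follows from

$$\min(T|A|,e_A+e')\le\min(T|A|,e_A)+\min(T|E|,e'),$$

which holds because $e_A+T|E|\ge T|A|$.

It remains to show that $Q\asymp\sum_i\min(\log(a_i/c_i),T)$. This is clear for $T\ge1$. For $T<1$, every $i\in A$ has $\log(a_i/c_i)\ge e_A/|A|$, so the sum over $A$ is at least $\min(T|A|,e_A)$. It is at most $T|A|$, and also at most $Te_A+|E|\log(|A|/|E|)\le2e_A$. □

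*Proof of Theorem 16* *Every such sum occurs.* Combine the $R_T$ according to (7.1). For the first two terms use $\lim_{T\to0}R_T/T$ and $\lim_{T\to\infty}R_T$. The result is a concave additive distance of degree one, equivalent to $\sum_i\varphi(v_i)$. The sum $\sum_i\ell(a_i/b_i)$ is an additive distance of degree one as it stands.

*Every distance has this form.* For rational $0<q\le1/2$ put $\omega(q)=w_a(qa)/a$, which does not depend on $a$. For $k\ge1$ let $\gamma(k)$ be the cost per point of a $2^k\times2^k$ table with equal entries. Theorem 10 gives $\gamma(k)\asymp G_a(a/2^k)$ whenever $2^k$ divides $a$. In particular, $\gamma(k')\lesssim\gamma(k)$ for $k'\le k$.

Moreover, $\gamma(k+l)\le\gamma(k)+\gamma(l)$. To see this, view the points as quadruples $(x,x',y,y')$, where $x,y$ take $2^k$ values and $x',y'$ take $2^l$ values. Cluster them successively by $(x,x')$, $(y,x')$ and $(y,y')$. These facts and Lemma 4(1) give

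$$\gamma(k')\lesssim\max(1,k'/k)\,\gamma(k),\qquad\omega(q')\lesssim\max(1,q'/q)\,\omega(q).\tag{7.2}$$

For rational $q$, define $F(q)=\gamma(\lceil\log_2(1/q)\rceil)$ on $(0,1/2]$, $F(q)=\omega(1-q)$ on $(1/2,1)$, and $F(1)=0$. Since $\gamma(1)=\omega(1/2)/2$, the two bounds in (7.2) combine into $F(q')\lesssim\max(1,\log q'/\log q)F(q)$ for $q,q'<1$. Set $\varphi(0)=0$ and

$$\varphi(t)=\inf_{0<q<1}\Big(1+\frac t{\log(1/q)}\Big)F(q)\qquad(t>0).$$

Then $\varphi\in\Phi$ and $\varphi(\log(1/q))\asymp F(q)$.

Let $\ell(x)$ be the infimum of $\psi(a,b)$ over $a/b=x$. Degree one gives $\psi(ta,tb)\le\psi(a,b)$, so $\psi(m!\,a,m!\,b)\to\ell(a/b)$ as $m\to\infty$. Also, $\psi$ satisfies the triangle inequality: repeat two balanced pairs until they have equally many points, and identify their middle clusterings. Hence $\ell$ is a length.

Now replace every point of $(X,Y)$ by $m!$ points. For large $m$, Lemma 4 and $\gamma(k)\asymp G_a(a/2^k)$ show that every cell has $h_a(c)\asymp cF(c/a)$, and likewise for $b$. Theorem 10, in the limit $m\to\infty$, gives

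$$d(X,Y)\asymp\sum_i\Big[\varphi\Big(\log\frac{a_i}{c_i}\Big)+\varphi\Big(\log\frac{b_i}{c_i}\Big)+\ell\Big(\frac{a_i}{b_i}\Big)\Big].$$

Since $\varphi(t)+\varphi(t')\asymp\varphi(t+t')$, part 1 follows.

*The concave case.* If $d$ is concave, a table costs at least the sum of the costs of its rows. The rows of a table with equal entries give $\ell(2^k)\le\gamma(k)$. A row of a swap, evaluated by part 1, gives $\ell(1-q)\lesssim\omega(q)$. Every rational $x\ge1$ equals $2^k/(1-q)$ with $k\ge0$ and $0\le q<1/2$, so $\ell(x)\lesssim\varphi(\log x)$. As $|\log(a_i/b_i)|\le v_i$, the length term is absorbed. □

## 8 Concluding remarks

An additive distance may be defined by a matching, a shortest sequence of edits or a spectrum, all of which depend on how the cells of the table are connected. Theorem 10 shows that these connections affect its value by at most a constant factor. The multiset of triples $(a_i,b_i,c_i)$, which can be computed in linear time, determines every additive distance to that accuracy.

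The results also locate the remaining freedom of choice. The three distances compared by Meilă (2012) weight the same pointwise disagreement $\delta_i$ by different powers of the cluster sizes. Among concave distances of degree one, the only choice is the function $\varphi$, and Corollary 17 says when a comparison holds for every such choice.

The constants are large, and we have not tried to optimize them. The theorems therefore apply to rates of convergence and orders of magnitude, and they will not separate two nearly tied algorithms. The best constant in Theorem 10 remains open. So does an explicit description of the functions $f_d$ that occur outside degree one.

## References

Aggarwal, A., & Vitter, J. S. (1988). The input/output complexity of sorting and related problems. *Communications of the ACM*, *31*(9), 1116–1127.

Bagga, A., & Baldwin, B. (1998). Algorithms for scoring coreference chains. In *LREC workshop on linguistic coreference* (pp. 563–566).

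Burago, D., Ivanov, S., & Polterovich, L. (2008). Conjugation-invariant norms on groups of geometric origin. *Advanced Studies in Pure Mathematics*, *52*, 221–250.

Floyd, R. W. (1972). Permuting information in idealized two-level storage. In *Complexity of computer computations* (pp. 105–109). New York: Plenum.

Gösgens, M., Tikhonov, A., & Prokhorenkova, L. (2021). Systematic analysis of cluster similarity indices: how to validate validation measures. In *Proceedings of ICML*. arXiv:1911.04773.

Harremoës, P., & Vajda, I. (2011). On pairs of $f$-divergences and their joint range. *IEEE Transactions on Information Theory*, *57*(6), 3230–3235.

Havrda, J., & Charvát, F. (1967). Quantification method of classification processes. *Kybernetika*, *3*, 30–35.

Meilă, M. (2005). Comparing clusterings—an axiomatic view. In *Proceedings of ICML*.

Meilă, M. (2007). Comparing clusterings—an information based distance. *Journal of Multivariate Analysis*, *98*(5), 873–895.

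Meilă, M. (2012). Local equivalences of distances between clusterings—a geometric perspective. *Machine Learning*, *86*, 369–389.

van Staden, S. (2024). Pointwise metrics for clustering evaluation. arXiv:2405.10421.

Xiang, Q., Mao, Q., Chai, K. M. A., Chieu, H. L., Tsang, I. W., & Zhao, Z. (2012). A split-merge framework for comparing clusterings. In *Proceedings of ICML*. arXiv:1206.6475.
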